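\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Uopt}{U_{\mathrm{opt}}}

\begin{document}

\title{Limits of Greedy Fair Worker Selection:\\ The Worst-Case Debt and Utility of FairDG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Fair Discrete Greedy algorithm (FairDG) of Li, Liu, and Ji, which selects $k$ of $n$ workers per round for a monotone submodular utility while owing each worker a fixed fraction of the rounds. When these fractions are equal, FairDG keeps every worker's debt below one selection. Unequal fractions and the achieved utility were not analyzed. We prove that for every feasible requirement vector, no debt exceeds $H_n-1$, where $H_n$ is the $n$-th harmonic number. For every $1\le k\le n-2$, we construct instances whose debt comes arbitrarily close to $H_{n-1}-1$. This determines the worst case to within $1/n$. It is $\ln n+O(1)$ even if all but two workers are selected in every round. For two variants of FairDG that ignore the utility, we find the worst-case debt exactly. Finally, we show that the worst-case ratio of FairDG's time-average utility to the optimum, over all $n$, is exactly $1/k$. This ratio is approached with equal fractions and an additive utility.
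\end{abstract}

\section{Introduction}

A Federated Learning server can usually engage only some of its workers in a training task, and workers who are rarely engaged have little reason to stay. Li, Liu, and Ji \cite{li2021} model this situation as multi-round monotone submodular maximization with cardinality and fairness constraints (MMSM-CF). At most $k$ of $n$ workers are selected per round, and worker $u$ is owed a fraction $r_u$ of the rounds. The number of selections by which a worker lags behind this fraction is its \emph{debt}.

Of their three algorithms, only FairDG controls the debt in every round. It first serves the workers who are due, in order of debt, and then fills any spare slots greedily by marginal utility. They prove that all debts stay below one if the requirements $r_u$ are equal, and they ask for an approximation guarantee on the utility. We determine how far the fairness guarantee extends to unequal requirements, and we answer the question on utility.

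For $k=1$, it is known that serving the largest debt first leads to a harmonic worst case \cite{adler2003}. The difficulty for $k\ge2$ is that the selected workers must be distinct. A worker whose requirement is close to one then repays its debt very slowly, however high its priority. To our knowledge, no sharp bound for fixed requirements was available in this setting. Writing $H_n=\sum_{j=1}^n 1/j$, we prove the following.

\begin{itemize}
\item For every $k$ and every feasible requirement vector, the debts under FairDG never exceed $H_n-1$ (Theorem~\ref{thm:upper}). This holds however the spare slots are used.

\item For every $1\le k\le n-2$, FairDG can incur a debt arbitrarily close to $H_{n-1}-1$, under any tie-breaking rule (Theorem~\ref{thm:lower}). Additional slots therefore barely improve the worst case until $k=n-1$, where it drops below one. If the spare slots are left empty, or are filled in order of debt, we obtain the worst-case debt exactly for all $1\le k\le n-1$ (Theorem~\ref{thm:exact}).

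\item FairDG always achieves at least $1/k$ of the optimal time-average utility. No larger ratio holds for all $n$, even with equal requirements and an additive utility (Theorem~\ref{thm:utility}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:debt} and~\ref{sec:utility} treat debt and utility, and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\textbf{Fair Submodular Maximization:} The two continuous greedy algorithms of \cite{li2021} achieve a ratio of $1-1/e$ under long-term fairness. Randomized selection under long-term group constraints is studied in \cite{tang2023}. The short-term criterion used in \cite{li2021} comes from work on bandits \cite{patil2021}. None of these works analyzes FairDG with unequal requirements or bounds its utility.

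\smallskip
\textbf{Proportionate Fair Scheduling:} Small debt is always achievable by other rules. For $k=1$, this is the chairman assignment problem \cite{tijdeman1980}. For rational requirements in $(0,1)$ with sum at most $k$, Baruah et al.\ \cite{baruah1996} construct a schedule with at most $k$ distinct selections per round and all debts in $(-1,1)$.

The closest work to ours is that of Adler et al.\ \cite{adler2003}. They give a tight harmonic bound for a greedy rule in a model where one job may occupy several processors at once. Their logarithmic lower bound already holds for fixed rates (see also \cite{jkuszmaul2022,bamboo2026}). The harmonic behavior for $k=1$ is thus due to them, and our contribution on debt concerns $k\ge2$ distinct selections. The greedy rule with one selection per round and time-varying weights is also analyzed in \cite{coppersmith2005}.

\smallskip
\textbf{Cup Games:} In the $k$-processor cup game, an adversary chooses new rates in every round, and up to one unit is removed from each of $k$ distinct cups. W.~Kuszmaul \cite{wkuszmaul2020} proves that the greedy rule has backlog $O(\log n)$, and that an adaptive adversary can force $\Omega(\log(n-k))$. In comparison, our lower bound uses fixed rates, does not weaken as $k$ grows to $n-2$, and meets our upper bound to within $1/n$.

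Two of our tools have precedents in this literature. Bender, Farach-Colton, and Kuszmaul \cite{bender2019} leave cups below one unit untouched, so that the fractional parts of the fills do not depend on the algorithm. J.~Kuszmaul \cite{jkuszmaul2022} uses invariants indexed by the order of the rates to analyze greedy bamboo trimming.

\section{System Model and Problem Formulation}\label{sec:model}

Let $\N$ be a set of $n$ workers, and let $1\le k\le n-1$ (the case $k=n$ is trivial). In round $t=1,2,\dots$, a set $S_t\subseteq\N$ with $|S_t|\le k$ is selected and earns $f(S_t)$. The utility $f$ is monotone and submodular with $f(\emptyset)=0$. We write $\Delta(u|S)=f(S\cup\{u\})-f(S)$ and $[m]=\{1,\dots,m\}$.

Let $N_{u,t}$ count the selections of $u$ in rounds $1,\dots,t$. Given a fixed vector $\br\in[0,1]^\N$, long-term fairness requires
\begin{equation}
\liminf_{T\to\infty}\ \mathbb{E}[N_{u,T}]/T\ge r_u\quad\text{for all }u\in\N. \label{eq:long}
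\end{equation}
This is achievable exactly when $\sum_u r_u\le k$ \cite{li2021}, in which case $\br$ is \emph{feasible}. The time-average utility of an algorithm is $\liminf_{T}\frac1T\sum_{t\le T}\mathbb{E}[f(S_t)]$. Its supremum subject to \eqref{eq:long} is denoted by $\Uopt$.

The \emph{debt} of $u$ after round $t$ and the \emph{level} of $u$ in round $t$ are
\[
d_u(t)=r_ut-N_{u,t},\qquad x_u(t)=r_ut-N_{u,t-1}.
\]
An algorithm is \emph{$1$-fair} if $d_u(t)\le1$ for all $u$ and $t$. The workers in $A_t=\{u:x_u(t)\ge0\}$ are \emph{due}.

\begin{definition}
A sequence $S_1,S_2,\dots$ of sets of size at most $k$ is \emph{debt-first} if $S_t$ consists of $k$ workers of highest level whenever $|A_t|\ge k$, and $S_t\supseteq A_t$ otherwise.
\end{definition}

We consider three debt-first algorithms. They differ only in their use of the $k-|A_t|$ \emph{spare slots} when $|A_t|<k$.
\begin{itemize}
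\item \emph{FairDG} \cite{li2021} fills them one at a time, each with a worker of largest marginal gain over the current set.
\item \emph{IdleLDF} (largest debt first) leaves them empty.
\item \emph{FullLDF} fills them in order of level, and so always selects $k$ workers of highest level.
\end{itemize}
Ties may be broken arbitrarily, and any resulting sequence is a \emph{run}. The worst-case debt $D_\pi(n,k)$ of an algorithm $\pi$ is the supremum of $d_u(t)$ over all feasible $\br$, utilities, runs, workers, and rounds.

\section{Short-Term Fairness with Unequal Requirements}\label{sec:debt}

We first remove the utility from the problem, and then give the upper and lower bounds.

\subsection{Reduction to IdleLDF}

\begin{lemma}\label{lem:dom}
For every debt-first sequence, there is a run of IdleLDF with the same $\br$ in which every worker has at least as much debt after every round.
\end{lemma}

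The reason is that the debts of one worker in two sequences differ by an integer. One can overtake the other only from an exact tie, and ties can be resolved suitably. See Appendix~\ref{app:dom}.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
For every feasible $\br$, every debt-first sequence satisfies $d_u(t)\le H_n-1$ for all $u$ and $t$. In particular, this holds for FairDG with any utility.
\end{theorem}

For the proof (Appendix~\ref{app:upper}), we call the $k$ workers with the largest requirements \emph{heavy} and the others \emph{light}. Light workers can be left far below the selection threshold, and heavy workers far above it. We interleave the two classes so that each worker drifts toward the average level of its predecessors. In this order, worker $m+1$ stays within $H_m$ of the threshold whichever class it belongs to. This is why $k$ does not appear in the bound.

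\textbf{Remark:} Theorem~\ref{thm:upper} implies that FairDG satisfies \eqref{eq:long} for every feasible $\br$, while the proof in \cite{li2021} covers equal requirements. The theorem also applies when the utility changes from round to round. Its proof does use that $\br$ is fixed.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:exact}
For all $1\le k\le n-1$,
\begin{align*}
D_{\mathrm{IdleLDF}}(n,k)&=H_n-1,\\
D_{\mathrm{FullLDF}}(n,k)&=\frac1n\Big(k+\sum_{j=k+1}^{n-1}H_j\Big).
\end{align*}
Both lower bounds hold under every tie-breaking rule.
\end{theorem}

The construction (Appendix~\ref{app:exact}) uses requirements close to $0$ or $1$, with each worker moving on a much longer time scale than its predecessors. We show by induction that the first $m$ workers sweep the threshold over a range of nearly $H_{m-1}-1$. The invariants of the upper bound are needed here too, because they prevent the next worker from interrupting the sweep too early.

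One additional worker, who absorbs the spare slots, transfers the construction to FairDG. Call $u^\star$ a \emph{favorite} of $f$ if $\Delta(u^\star|S)>\Delta(u|S)$ whenever $u\ne u^\star$ and $u,u^\star\notin S$. An additive utility with a unique largest weight has a favorite. So does a strictly increasing concave function of the total sample size, if one worker has the unique largest dataset.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n-2$ and $\varepsilon>0$, and let $f$ be any utility with a favorite. There is a feasible $\br$ for which every run of FairDG reaches a debt of at least $H_{n-1}-1-\varepsilon$. Consequently,
\[
H_{n-1}-1\le D_{\mathrm{FairDG}}(n,k)\le H_n-1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}
Let $n\ge5$ and $1\le k\le n-1$. FairDG is $1$-fair for all feasible requirements and all utilities if and only if $k=n-1$.
\end{corollary}
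\begin{proof}
For $k\le n-2$, apply Theorem~\ref{thm:lower} and $H_4-1=13/12$. Let $k=n-1$. FairDG fills all slots, so the levels always sum to at most $k$. The unselected worker has either a negative level or the lowest level, so its debt is at most $k/n<1$. The debt of a selected worker does not increase.
\end{proof}

\textbf{Remark:} The value for FullLDF is $(1-k/n)\ln n+O(1)$. Thus, when $k=o(n)$, filling the spare slots in order of debt instead of utility does not improve the leading term.

\section{Time-Average Utility of FairDG}\label{sec:utility}

\begin{theorem}\label{thm:utility}
For every feasible $\br$ and every utility, every run of FairDG has time-average utility at least $\Uopt/k$. Conversely, for every $k\ge2$ and $\varepsilon>0$, there is an instance with equal requirements, an additive utility, and $\Uopt>0$ on which every run has time-average utility at most $(1/k+\varepsilon)\Uopt$.
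\end{theorem}

The guarantee follows by comparing FairDG and $\Uopt$ with the same linear function of the singleton values. In the tight example, all low-value workers fall due together. FairDG then concentrates its spare slots in a $1/k$ fraction of the rounds, although the one valuable worker could be selected in almost every round. Appendix~\ref{app:utility} gives the details.

\textbf{Remark:} The loss in this example is not forced by short-term fairness. The schedule with which we compare FairDG is itself $1$-fair.

\section{Conclusion}\label{sec:conclusion}

For $k\le n-2$, unequal requirements raise the worst-case debt of FairDG to $\ln n+O(1)$. Its worst-case utility ratio over all $n$ is $1/k$. Two questions remain. The first is to close the gap of $1/n$ in Theorem~\ref{thm:lower}. The second concerns time. The horizon in our construction is at least exponential in $n$, and we do not know the sharp worst-case debt over a polynomial number of rounds.

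\appendix

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

\begin{proof}
Let $(S_t)$ be debt-first. Run IdleLDF, breaking ties in round $t$ in favor of $S_t$, and mark its quantities with primes. Suppose that $t$ is the first round with $d'_w(t)<d_w(t)$ for some $w$.

Every difference $x'_u(t)-x_u(t)$ is a nonnegative integer. Hence $x'_w(t)=x_w(t)$ and $w\in S'_t\setminus S_t$. IdleLDF selects only due workers, so $w\in A_t\setminus S_t$. Therefore $|S_t|=k$, and every $u\in S_t$ satisfies
\[
x'_u(t)\ge x_u(t)\ge x_w(t)=x'_w(t).
\]
IdleLDF prefers all these $k$ workers to $w$, which contradicts $w\in S'_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We set up notation and prove three lemmas, which are also used for the lower bounds. Fix a feasible $\br$ and a run of IdleLDF or FullLDF. We drop the argument $t$ when the round is clear.

\emph{Thresholds.} A round is \emph{full} if $|S_t|=k$ and \emph{short} otherwise. Only IdleLDF has short rounds. In a full round, let $\theta^+$ be the lowest level of a selected worker and $\theta^-$ the highest level of an unselected worker. In a short round, let $\theta^+=\theta^-=0$. In both cases,
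\[
x_u\le\theta^-\le\theta^+\le x_w\quad\text{for all }u\notin S_t,\ w\in S_t.
\]
An unselected worker has $d_u=x_u$, and the debt of a selected worker does not increase. Hence any nonnegative upper bound on $\theta^-$ over all rounds bounds all debts.

\emph{Shifted debts.} Fix $k$ workers with the largest requirements as the heavy ones. Let $P$ be the set of selected light workers and $Q$ the set of unselected heavy workers in a round. These workers are said to \emph{deviate}. We have $|Q|=|P|$ in a full round and $|Q|>|P|$ in a short round.

For a light worker, put $y_u=d_u$ and $v_u=r_u\ge0$. For a heavy worker, put $y_u=d_u+1$ and $v_u=r_u-1\le0$. Then $\by(0)$ is the indicator vector of the heavy workers, and
\begin{equation}
\bx(t)=\by(t-1)+\bv,\qquad \by(t)=\bx(t)-\mathbf{1}_P+\mathbf{1}_Q. \label{eq:dyn}
\end{equation}

\emph{Numbering.} Number the workers $1,\dots,n$, and put $V_m=\sum_{u\le m}v_u$. The numbering is \emph{admissible} if the following hold.
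\begin{itemize}
\item Worker $1$ is heavy and worker $2$ is light. The requirements are nondecreasing along the heavy workers and nonincreasing along the light workers.
\item For some $M\ge2$, all workers after $M$ are heavy and $V_M\le0$.
\item For $1\le m<M$, we have $V_m\le0$ if worker $m+1$ is light, and $V_m\ge0$ if it is heavy.
\end{itemize}
Such a numbering is obtained by the sign rule of Riemann's rearrangement theorem. Sort each class as required, and list the first heavy and the first light worker. Suppose that $m\ge2$ workers are listed. If $V_m>0$, list the next heavy worker, which exists because $\sum_u v_u=\sum_u r_u-k\le0$. If $V_m\le0$, list the next light worker. If $V_m\le0$ and no light worker is left, set $M=m$ and append the remaining heavy workers.

Fix any admissible numbering, and write $\bar z_m=\frac1m\sum_{u\le m}z_u$ for a vector $\bz$. Let $\gamma_1=1$ and $\gamma_u=H_{u-1}$ for $u\ge2$. For $m\ge2$, define the nonnegative numbers
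\[
a_m=\frac1m\Big(\sum_{\substack{u\le m\\ \text{heavy}}}\gamma_u-1\Big),\qquad
b_m=\frac1m\Big(\sum_{\substack{u\le m\\ \text{light}}}\gamma_u-1\Big).
\]
Since $\sum_{j=1}^{m-1}H_j=m(H_m-1)$, we have
\begin{equation}
a_m+b_m+1+1/m=H_m. \label{eq:ab}
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold in every round.
\begin{enumerate}
\item[(a)] If $r_u\le r_w$, then $x_u\le x_w+1$. Under IdleLDF, all debts and levels are at least $-1$.
\item[(b)] Light workers have $y_u\le\theta^-$, and heavy workers have $y_u\ge\theta^+$.
\item[(c)] Let $\theta\in\{\theta^-,\theta^+\}$. A light worker $j$ has $y_j\ge\theta-1$ if the round is short or some light $u\ge j$ has $x_u\ge\theta$. A heavy worker $j$ has $y_j\le\theta+1$ if some heavy $u\ge j$ has $x_u\le\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show by induction that $d_u-d_w\le1$. Adding the requirements does not increase this difference, so $x_u-x_w\le1$. The selection increases it only if $w$ is selected and $u$ is not. In that case $x_u\le x_w$, so again $d_u-d_w\le1$. The second claim holds because IdleLDF selects only due workers.

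(b) The claim is clear for workers who do not deviate. If $u\in P$, there is some $w\in Q$, and (a) gives $y_u=x_u-1\le x_w\le\theta^-$. If $w\in Q$ and the round is full, there is some $u\in P$, and $y_w=x_w+1\ge x_u\ge\theta^+$. If $w\in Q$ and the round is short, then $y_w=x_w+1\ge0=\theta^+$.

(c) Let $j$ be light. In a short round, $y_j\ge-1=\theta-1$. If $j$ is selected, then $y_j=x_j-1\ge\theta-1$. In the remaining case, $y_j=x_j\ge x_u-1$ by (a), since $r_u\le r_j$.

Let $j$ be heavy. If $j$ is unselected, then $y_j=x_j+1\le\theta+1$. Otherwise $y_j=x_j\le x_u+1$ by (a), since $r_j\le r_u$.
\end{proof}

Call a light worker $u$ \emph{close} if $y_u\ge\theta^--\gamma_u$ in every round. Call a heavy worker $u$ \emph{close} if $y_u\le\theta^++\gamma_u$ in every round.

\begin{lemma}\label{lem:avg}
Let $2\le m\le n$, and consider any round.
\begin{enumerate}
\item[(a)] If the light workers in $[m]$ are close, then $\bar y_m\ge\theta^--b_m-1/m$. If, in addition, the round is full and no light $u>m$ has $x_u\ge\theta^-$, then $\bar x_m\ge\theta^--b_m$.
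\item[(b)] If the heavy workers in $[m]$ are close, then $\bar y_m\le\theta^++a_m+1/m$. If, in addition, no heavy $u>m$ has $x_u\le\theta^+$, then $\bar x_m\le\theta^++a_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $\bar y_m$ follow by summing closeness over one class and Lemma~\ref{lem:basic}(b) over the other.

(a) The additional assumption gives $P\subseteq[m]$. For $u\le m$, the term $x_u-\theta^-$ is at least
\begin{itemize}
\item $-\gamma_u$ if $u$ is light and unselected;
\item $0\ge-\gamma_u+1$ if $u\in P$;
\item $0$ if $u$ is heavy and selected;
\item $-1$ if $u\in Q$, by Lemma~\ref{lem:basic}(b).
\end{itemize}
Thus
\[
m(\bar x_m-\theta^-)\ge-(mb_m+1)+|P|-|Q\cap[m]|,
\]
where $|P|=|Q|$. It remains to gain one unit. Take an unselected worker $z$ with $x_z=\theta^-$. If $z\le m$, its term is $0$, which exceeds the estimate used for it by at least one. If $z>m$, then $z$ is heavy, so $|Q\cap[m]|\le|P|-1$.

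(b) Now $Q\subseteq[m]$. The term $x_u-\theta^+$ is at most $\gamma_u$ for a selected heavy worker, at most $0\le\gamma_u-1$ for $u\in Q$, at most $0$ for an unselected light worker, and at most $1$ for $u\in P$. Thus
\[
m(\bar x_m-\theta^+)\le(ma_m+1)-|Q|+|P\cap[m]|.
\]
In a short round, $|Q|>|P|$ and we are done. In a full round, take a selected worker $z$ with $x_z=\theta^+$. If $z\le m$, its term is below its estimate by at least one. Otherwise $z$ is light, so $|P\cap[m]|\le|Q|-1$.
\end{proof}

For $1\le m<M$, define the \emph{gap}
\[
G_m(\bz)=\begin{cases}\bar z_m-z_{m+1}&\text{if worker $m+1$ is light,}\\ z_{m+1}-\bar z_m&\text{if worker $m+1$ is heavy.}\end{cases}
\]
Let $e_1=0$. For $m\ge2$, let $e_m=a_m$ if worker $m+1$ is light and $e_m=b_m$ if it is heavy.

\begin{lemma}\label{lem:key}
Workers $1,\dots,M$ are close. Moreover, for $1\le m<M$ and every round,
\begin{equation}
\max\{G_m(\bx),G_m(\by)\}\le e_m+1+1/m. \label{eq:gap}
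\end{equation}
\end{lemma}
\begin{proof}
We have $G_m(\by(0))\le1$, and admissibility gives $G_m(\bv)\le0$. By \eqref{eq:dyn}, $G_m(\bx(t))\le G_m(\by(t-1))$. To prove \eqref{eq:gap} for a given $m$, it therefore suffices to show that in each round either $G_m(\by)\le G_m(\bx)$ or $G_m(\by)\le e_m+1+1/m$. We use induction on $m$.

\emph{Base case.} In a full round, some light worker has level at least $\theta^-$: either $P\ne\emptyset$, or all unselected workers are light. In any round, some heavy worker has level at most $\theta^+$: either $Q\neq\emptyset$, or exactly the heavy workers are selected. By Lemma~\ref{lem:basic}(c), workers $1$ and $2$ are close.

If worker $2$ deviates, then $y_2\ge\theta^+-1$ and $y_1\le\theta^++1$. If worker $1$ deviates, then $y_1\le\theta^-+1$ and $y_2\ge\theta^--1$. In both cases $G_1(\by)\le2$. Otherwise $G_1(\by)=G_1(\bx)$. This proves \eqref{eq:gap} for $m=1$.

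Now let $2\le m<M$, and assume that the workers in $[m]$ are close.

\emph{Case 1: worker $m+1$ is light.} If the round is full and $P\subseteq[m]$, then $y_{m+1}=x_{m+1}$ and $\bar y_m\le\bar x_m$, so $G_m(\by)\le G_m(\bx)$. Otherwise, Lemma~\ref{lem:basic}(c) gives $y_{m+1}\ge\theta^+-1$, and Lemma~\ref{lem:avg}(b) gives $\bar y_m\le\theta^++a_m+1/m$. This proves \eqref{eq:gap}.

We check that worker $m+1$ is close. If the round is short or some light $u>m$ has $x_u\ge\theta^-$, then $y_{m+1}\ge\theta^--1$ by Lemma~\ref{lem:basic}(c). Otherwise worker $m+1$ is unselected, and \eqref{eq:gap}, Lemma~\ref{lem:avg}(a), and \eqref{eq:ab} give
\[
y_{m+1}=x_{m+1}\ge\bar x_m-a_m-1-1/m\ge\theta^--H_m.
\]

\emph{Case 2: worker $m+1$ is heavy.} If $Q\subseteq[m]$, then $y_{m+1}=x_{m+1}$ and $\bar y_m\ge\bar x_m$, so $G_m(\by)\le G_m(\bx)$. Otherwise, Lemma~\ref{lem:basic}(c) gives $y_{m+1}\le\theta^-+1$, and Lemma~\ref{lem:avg}(a) gives $\bar y_m\ge\theta^--b_m-1/m$. This proves \eqref{eq:gap}.

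If some heavy $u>m$ has $x_u\le\theta^+$, then $y_{m+1}\le\theta^++1$ by Lemma~\ref{lem:basic}(c). Otherwise worker $m+1$ is selected, and \eqref{eq:gap}, Lemma~\ref{lem:avg}(b), and \eqref{eq:ab} give
\[
y_{m+1}=x_{m+1}\le\bar x_m+b_m+1+1/m\le\theta^++H_m.
\]
So worker $m+1$ is close in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:dom}, it suffices to treat IdleLDF. We claim that in every round
\begin{equation}
\max\{\bar x_M,\bar y_M\}\le a_M+1/M. \label{eq:cap}
\end{equation}
The bound holds for $\bar y_M(0)$ because $\gamma_u\ge1$ for all $u$. Adding $\bv$ preserves it because $V_M\le0$. In a full round, $P\subseteq[M]$ gives $\bar y_M\le\bar x_M$. In a short round, Lemmas~\ref{lem:key} and~\ref{lem:avg}(b) give the bound directly, since $\theta^+=0$.

No light worker follows $M$. Hence Lemma~\ref{lem:avg}(a), \eqref{eq:cap}, and \eqref{eq:ab} show that in every full round
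\[
\theta^-\le\bar x_M+b_M\le H_M-1\le H_n-1.
\]
In a short round $\theta^-=0$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We describe the instances, prove three lemmas, and then deduce the theorem.

\emph{The instances.} Fix $\varepsilon>0$. Choose a transcendental $\eta>0$ so small that $\kappa=40n\eta$ satisfies
\begin{equation}
3^{n+1}\kappa<\min\{\varepsilon,1/n\}. \label{eq:kappa}
\end{equation}
Let $\lambda\in(0,1]$ be rational, and put $\rho_m=\lambda\eta^m$. Workers $1,3,4,\dots,k+1$ will be heavy, and workers $2,k+2,\dots,n$ light. For $k=1$, only worker $1$ is heavy.

Set $V_0=0$. For $1\le m<n$, set $V_m=\rho_m$ if worker $m+1$ is heavy and $V_m=-\rho_m$ if it is light. Set $V_n=-\rho_n$ for IdleLDF and $V_n=0$ for FullLDF. Finally, put $v_m=V_m-V_{m-1}$, and let $r_m=v_m$ for light workers and $r_m=1+v_m$ for heavy workers.

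We have $v_1=-\rho_1$. For $m\ge2$, the number $v_m$ is positive for light workers and negative for heavy workers, and
\[
(1-\eta)\rho_{m-1}\le|v_m|\le(1+\eta)\rho_{m-1}<1/2.
\]
Hence the heavy workers do have the $k$ largest requirements, and $\sum_u r_u=k+V_n\le k$. The numbering is admissible with $M=n$, so Appendix~\ref{app:upper} applies to every run.

The first lemma concerns sequences that fall slowly and jump occasionally.

\begin{lemma}\label{lem:saw}
Let $e,\delta\ge0$ and $h,\sigma>0$, and let $W\ge1$ be an integer with $\delta+2\sigma W<h$. Put $R=e+h+1$. Let $I$ be an interval of at least $3R/\sigma$ rounds, some of which are marked. Suppose that $g:I\to[-1,e+h]$ satisfies the following.
\begin{enumerate}
\item[(i)] Whenever $t,t+1\in I$, the increment $g(t+1)-g(t)$ is $h-\sigma$ if $t$ is marked and $-\sigma$ otherwise.
\item[(ii)] $g(t)\le e$ in every marked round.
\item[(iii)] Any $W$ consecutive unmarked rounds of $I$ include one with $g\ge e-\delta$.
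\end{enumerate}
Then $I$ contains $W$ consecutive unmarked rounds with $g\le e+\sigma W$. It also contains $W$ consecutive unmarked rounds with $g\ge e+h-\delta-2\sigma W$.
\end{lemma}
\begin{proof}
Cut $I$ from the left into blocks of $W$ rounds. Across a block containing a mark, $g$ rises by at least $h-\sigma W\ge\sigma W$. The range of $g$ has length $R$, so an unmarked block begins after at most $R/\sigma$ rounds. From then on $g$ falls by $\sigma$ per round until a mark, so at most $R/\sigma$ unmarked rounds pass before a marked round $t$. The $W$ rounds before $t$ are unmarked. Since $W+1\le R/\sigma$, the $W$ rounds after $t$ lie in $I$.

By (ii), the $W$ rounds before $t$ have $g\le e+\sigma W$. By (iii), $g(t)\ge e-\delta-\sigma W$. Hence the $W$ rounds after $t$ have $g\ge e+h-\delta-2\sigma W>e$, and they are unmarked by (ii).
\end{proof}

Call a round \emph{$m$-quiet} if it is full and no worker after $m$ deviates. Put $W_1=1$ and $\delta_1=0$. For $m\ge2$, put $W_m=\lceil12n/\rho_{m-1}\rceil$ and $\delta_m=3^m\kappa$.

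\begin{lemma}\label{lem:sweep}
Let $2\le m\le n$. In any run of either algorithm on its instance, any $W_m$ consecutive $m$-quiet rounds include a round with
\begin{equation}
\theta^+\le\bar x_m-a_m+\delta_m \label{eq:low}
\end{equation}
and a round with
\begin{equation}
\theta^-\ge\bar x_m+b_m-\delta_m. \label{eq:high}
\end{equation}
\end{lemma}
\begin{proof}
For $m=1,\dots,n-1$ in turn, we prove the statement for $m+1$. Let $I$ consist of $W_{m+1}$ consecutive $(m+1)$-quiet rounds. Mark those in which worker $m+1$ deviates, so that the unmarked ones are $m$-quiet. We apply Lemma~\ref{lem:saw} to $g(t)=G_m(\bx(t))$ with
\begin{gather*}
e=e_m,\quad h=1+1/m,\quad \delta=\delta_m,\quad W=W_m,\\
\sigma=-G_m(\bv)=|v_{m+1}|+\rho_m/m\in[\rho_m/2,3\rho_m].
\end{gather*}

We first check the hypotheses. We have $\sigma W\le\kappa$, using $W_m\le13n/\rho_{m-1}$ when $m\ge2$. So $\delta+2\sigma W<h$ by \eqref{eq:kappa}. Also $R\le2n$, so $|I|\ge3R/\sigma$.

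The bound $g\le e+h$ is \eqref{eq:gap}. The bound $g\ge-1$ follows from Lemma~\ref{lem:basic}(a), because worker $m+1$ has the smallest requirement in $[m+1]$ if it is light and the largest if it is heavy.

In an $(m+1)$-quiet round, $\bar y_{m+1}=\bar x_{m+1}$. Hence $G_m(\by)-G_m(\bx)$ equals $h$ in marked rounds and $0$ in the others. This gives (i), and together with \eqref{eq:gap} it gives (ii).

For $m=1$, condition (iii) holds because an unmarked round selects worker $1$ and not worker $2$. Let $m\ge2$. If worker $m+1$ is light, then $x_{m+1}\le\theta^+$ in unmarked rounds, and (iii) follows from \eqref{eq:low}. If it is heavy, then $x_{m+1}\ge\theta^-$ in unmarked rounds, and (iii) follows from \eqref{eq:high}.

Lemma~\ref{lem:saw} now provides two intervals $J,J'\subseteq I$, each of $W_m$ consecutive $m$-quiet rounds, such that
\[
g\le e_m+\kappa\ \text{ on }J,\qquad g\ge e_m+h-\delta_m-2\kappa\ \text{ on }J'.
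\]

For $m=1$, the round in $J$ has $\theta^+\le x_1\le\bar x_2+\kappa$ and $\theta^-\ge x_2\ge\bar x_2-\kappa$. Since $a_2=b_2=0$, this proves the statement for $2$.

Let $m\ge2$, and note that $2\delta_m+\kappa\le\delta_{m+1}$. Suppose that worker $m+1$ is light. Then $\bar x_m=\bar x_{m+1}+g/(m+1)$, and by the definitions and \eqref{eq:ab},
\[
a_{m+1}=a_m-\frac{a_m}{m+1},\qquad b_{m+1}=b_m+\frac{a_m+h}{m+1}.
\]
The induction hypothesis gives a round of $J$ satisfying \eqref{eq:low} and a round of $J'$ satisfying \eqref{eq:high}. In these rounds, respectively,
\begin{align*}
\theta^+&\le\bar x_{m+1}-a_{m+1}+\delta_m+\kappa,\\
\theta^-&\ge\bar x_{m+1}+b_{m+1}-2\delta_m-\kappa.
\end{align*}

Suppose that worker $m+1$ is heavy. Then $\bar x_m=\bar x_{m+1}-g/(m+1)$, and
\[
b_{m+1}=b_m-\frac{b_m}{m+1},\qquad a_{m+1}=a_m+\frac{b_m+h}{m+1}.
\]
Take a round of $J$ satisfying \eqref{eq:high} and a round of $J'$ satisfying \eqref{eq:low}. In these rounds, respectively,
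\begin{align*}
\theta^-&\ge\bar x_{m+1}+b_{m+1}-\delta_m-\kappa,\\
\theta^+&\le\bar x_{m+1}-a_{m+1}+2\delta_m+\kappa.
\end{align*}
In both cases, the statement holds for $m+1$.
\end{proof}

\begin{lemma}\label{lem:idle}
Let $\lambda$ be sufficiently small and $T=\lceil6n^2/\rho_n\rceil$. Every run of IdleLDF on its instance has the following properties.
\begin{enumerate}
\item[(a)] In rounds $1,\dots,T$, no level is zero and at least $k-1$ workers are due.
\item[(b)] Some debt reaches $H_n-1-\varepsilon$ by round $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $|v_u|=\lambda c_u$. Each $c_u$ is a nonconstant integer polynomial in $\eta$ that does not depend on $\lambda$. Thus every $r_u$ is irrational, and no level is zero.

For distinct heavy workers $u$ and $w$, the lowest-order terms of $c_u$ and $c_w$ have different degrees, so $c_u/c_w$ is irrational. The numbers $j/c_u$, for heavy $u$ and integers $j\ge1$, are therefore pairwise distinct. Only finitely many of them are at most $6n^2\eta^{-n}+1$. Let $\lambda$ be smaller than all distances between these.

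Suppose that a heavy worker $u$ has $x_u(t)<0$ with $t\le T$. Then $t\ge2$. Under IdleLDF we always have $\theta^+\ge0$, so Lemma~\ref{lem:basic}(b) and \eqref{eq:dyn} give $0\le y_u(t-1)<|v_u|$. By \eqref{eq:dyn}, the positive number
\[
j=y_u(t-1)+(t-1)|v_u|
\]
is an integer. It satisfies $j/c_u\in[\lambda(t-1),\lambda t)$. Since $\lambda T\le6n^2\eta^{-n}+1$, the choice of $\lambda$ allows this for at most one heavy worker per round. The other $k-1$ heavy workers are due.

(b) Let $I=\{1,\dots,T\}$ and mark the short rounds. The unmarked rounds are $n$-quiet. Apply Lemma~\ref{lem:saw} to $g=\bar x_n$ with
\[
e=a_n,\quad h=1/n,\quad\sigma=\rho_n/n,\quad\delta=\delta_n,\quad W=W_n.
\]
As before, $\sigma W\le\kappa$ and $R\le2n$, so the numerical conditions hold. The range of $g$ is given by Lemma~\ref{lem:basic}(a) and \eqref{eq:cap}.

By part (a), a short round leaves exactly one slot empty, so it has $\bar y_n=\bar x_n+1/n$. A full round has $\bar y_n=\bar x_n$. This gives (i), and together with \eqref{eq:cap} it gives (ii). Condition (iii) follows from \eqref{eq:low} and $\theta^+\ge0$.

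We obtain $W_n$ consecutive full rounds with $\bar x_n\ge a_n+1/n-\delta_n-2\kappa$. By \eqref{eq:high}, \eqref{eq:ab}, and \eqref{eq:kappa}, one of them has
\[
\theta^-\ge H_n-1-2\delta_n-2\kappa\ge H_n-1-\varepsilon.
\]
In a full round, $\theta^-$ is the debt of an unselected worker.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The value for IdleLDF follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:idle}(b).

For FullLDF, take any feasible $\br$ and an admissible numbering. All rounds are full, so $\bar x_n\le k/n$. All light workers are close by Lemma~\ref{lem:key}, so Lemma~\ref{lem:avg}(a) with $m=n$ gives $\theta^-\le k/n+b_n$. Now $nb_n$ is the sum of $H_{u-1}$ over the $n-k-1$ light workers $u\ge3$. Hence
\[
nb_n\le\sum_{j=k+1}^{n-1}H_j,
\]
which proves the upper bound.

In our instance for FullLDF, this inequality is an equality, $\bar x_n=k/n$, and every round is $n$-quiet. By \eqref{eq:high}, some debt is at least $k/n+b_n-\varepsilon$.
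\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Give the favorite $u^\star$ requirement $0$, so that its level is never positive. Since $k\le n-2$, we can give the other $n-1$ workers the requirements of Lemma~\ref{lem:idle}, applied with $n-1$ in place of $n$. We show by induction that in rounds $1,\dots,T$, FairDG treats these workers as some run of IdleLDF does.

Suppose that this holds before round $t\le T$. By Lemma~\ref{lem:idle}(a), at least $k-1$ of them have positive level, and the rest have negative level. If at least $k$ have positive level, FairDG selects $k$ of highest level, as IdleLDF does.

If exactly $k-1$ have positive level, FairDG selects them and gives the last slot to $u^\star$. Indeed, either $u^\star$ is due, or the slot is spare and $u^\star$ has the unique largest marginal gain. This again agrees with IdleLDF on the $n-1$ workers.

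Lemma~\ref{lem:idle}(b) now gives a debt of at least $H_{n-1}-1-\varepsilon$. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

\begin{proof}
\emph{The guarantee.} Put $w_u=f(\{u\})$, $w^*=\max_u w_u$, and
\[
\Lambda=kw^*-\sum_u r_u(w^*-w_u).
\]
By submodularity, every set with $|S|\le k$ satisfies
\[
f(S)\le\sum_{u\in S}w_u\le kw^*-\sum_{u\in S}(w^*-w_u).
\]
Averaging over the rounds and using \eqref{eq:long} gives $\Uopt\le\Lambda$.

We claim that every round of FairDG satisfies
\begin{equation}
kf(S_t)\ge kw^*-\sum_{u\in S_t\cap A_t}(w^*-w_u). \label{eq:round}
\end{equation}
If $|A_t|\ge k$, the right side equals $\sum_{u\in S_t}w_u$, and \eqref{eq:round} follows from monotonicity. Otherwise, a worker with $w_u=w^*$ is either due or available for the first spare slot. In both cases $f(S_t)\ge w^*$, which implies \eqref{eq:round}.

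If $u\in S_t\cap A_t$ for the $j$-th time in round $t\le T$, then $j-1\le N_{u,t-1}\le r_uT$. So this happens at most $r_uT+1$ times in $T$ rounds. Summing \eqref{eq:round} gives
\[
k\sum_{t\le T}f(S_t)\ge T\Lambda-nw^*,
\]
and the guarantee follows.

\emph{The example.} Let $c\ge3$ be an integer and $p=ck$. Take $k$ special workers and $p(k-1)$ ordinary workers, all with requirement $1/p$. The requirements sum to $k-1+1/c\le k$. The utility is additive. One special worker $u^\star$ has weight $1$, the other special workers have weight $1/p$, and ordinary workers have weight $0$.

For $jp\le t<(j+1)p$, a worker is due exactly when it has been selected at most $j$ times. The first $n/k=p-c+1$ rounds thus select every worker once. In the next $c-2\ge1$ rounds nobody is due, and FairDG selects the special workers.

Hence the following holds for $j=1$: after round $jp-1$, every ordinary worker has $j$ selections, and every special worker has at least $j+1$. Whenever this holds for $j$, the next $p-c$ rounds select each ordinary worker once, and the following $c$ rounds select the special workers. So it holds for $j+1$. The time-average utility of FairDG is therefore
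\[
\frac cp\Big(1+\frac{k-1}{p}\Big)\le\frac1k\Big(1+\frac1c\Big).
\]

Now raise the requirement of $u^\star$ to $1-(k-1)/p$. The new requirements are rational, lie in $(0,1)$, and sum to $k$. By the theorem of \cite{baruah1996} stated in Section~\ref{sec:related}, they admit a $1$-fair schedule. This schedule is also $1$-fair for the original requirements, and its time-average utility is at least $1-1/c$. The ratio of FairDG's utility to $\Uopt$ is thus at most $\frac1k\cdot\frac{c+1}{c-1}$, which tends to $1/k$ as $c\to\infty$.
\end{proof}

\end{document}
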